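\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[width=16.00cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cap}
\def\N{\mathcal N}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}

\begin{document}

\title{Real relaxation parameters for the SOR method applied to the Poisson equation with Robin boundary conditions in the indefinite case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robin boundary conditions can make the discrete Poisson equation indefinite, and then the Successive Over-Relaxation (SOR) method fails for every constant real relaxation parameter. We ask what can be achieved if each grid point has its own real parameter. We consider the central second-order scheme on the unit square, with a fixed mesh ratio and a small mesh size $h$, for a problem with $k\geq1$ negative eigenvalues and no zero eigenvalue. The line SOR method cannot converge, and the point SOR method can converge only if exactly $k$ parameters are negative. We construct parameters for which its spectral radius $\rho$ satisfies $1-\rho\geq h/\log^{C}(1/h)$. If only a bounded number of parameters lie outside $(0,2]$, we prove that $1-\rho=O(h/\log^{3/2}(1/h))$. This order is attained under a partition condition, which holds when $k\leq2$ and, for any $k$, when only one edge has a Robin coefficient of the destabilizing sign.
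\end{abstract}

\subsubsection*{keywords:}
Successive over-relaxation, Local relaxation parameters, Poisson equation, Robin boundary conditions, Indefinite matrices, Diagonal stabilization

\section{Introduction}
The Poisson equation with Robin boundary conditions describes, for example, steady heat conduction in a body whose surface flux is proportional to its temperature. The SOR method is a classical solver for its finite difference equations. When the matrix is positive definite, Young's theory \cite{Young} gives an optimal relaxation parameter, and the spectral radius $\rho$ of the iteration satisfies $1-\rho\asymp h$. Mahmoodi Darian \cite{Darian} worked out this parameter for Dirichlet, Neumann and Robin conditions. He observed that Robin conditions may produce hyperbolic modes for which the method diverges. This happens when the matrix is indefinite, although the boundary value problem is then in general still uniquely solvable. For instance, if $u_x=\sigma u$ on the right edge of the unit square and $u=0$ on the other edges, there is one negative eigenvalue for each integer $n\geq1$ with $n\pi\coth n\pi<\sigma$.

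In this article we ask whether the divergence can be removed by letting the real relaxation parameter vary from point to point, and how much of Young's rate can be kept. A constant real parameter is ruled out by the Ostrowski--Reich theorem and the bound $\rho\geq|\omega-1|$ \cite{Ostrowski,Young}. Point-dependent parameters have been used for variable coefficients and for convection \cite{Ehrlich,Botta}. For indefinite matrices, the closest result known to us is that of Fisher and Fuller \cite{FF} (see also \cite{Ballantine}). If a real matrix $A$ has non-zero leading principal minors, then $\Theta A$ has positive eigenvalues for some real diagonal $\Theta$. The parameters $\omega_p=t\Theta_{pp}A_{pp}$ give the SOR matrix $I-t\Theta A+O(t^2)$, which is convergent for small $t>0$. However, that construction introduces a new small scale for every unknown and gives no estimate of the rate as $h\to0$.

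Let the problem have $k\geq1$ negative eigenvalues and no zero eigenvalue, and put $L=\log(1/h)$. We show that exactly $k$ parameters must be negative, and that Young's rate can then be recovered up to a power of $L$. If only a bounded number of parameters lie outside $(0,2]$, a loss of $L^{3/2}$ is unavoidable. Under a partition condition, which covers the example above, the optimal rate in this class is exactly of order $h/L^{3/2}$.

The exponent can be explained informally as follows. One grid point has capacity about $1/L$. A negative parameter at that point can therefore stabilize a mode only if the eigenvalue of the mode has been brought within about $1/L$ of zero, by almost freezing other points. SOR damps such a mode at the rate $h/\sqrt L$, and the almost frozen points have to be slower by another factor $L$.

The separation of scales in our constructions is the idea of Fisher and Fuller, applied to a bounded number of blocks. The logarithmic effect of removing a point is the discrete form of the known effect of a small hole \cite{Ozawa}. The sign-changing test vectors of Section \ref{sec:opt} come from the T-coercivity method \cite{Ciarlet}.

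Section \ref{sec:poisson} describes the scheme and counts the negative parameters. Section \ref{sec:conv} constructs convergent parameters for the general case. Section \ref{sec:bound} bounds the rate, and Section \ref{sec:opt} attains the bound. The results are summarized in Section \ref{sec:concl}.

\section{Poisson equation}
\label{sec:poisson}
We consider $-\nabla^2u=f$ in $\Omega=[0,1]^2$. On each edge we impose either $u=0$ or $\partial u/\partial n=\sigma u$, where $n$ is the outward normal and the real constant $\sigma$ depends on the edge. The energy is
\[
\mathcal A(\varphi)=\int_\Omega|\nabla\varphi|^2-\int_{\partial\Omega}\sigma\varphi^2 .
\]
Throughout the paper we assume that $-\nabla^2$ with these conditions has exactly $k\geq1$ negative eigenvalues, counted with multiplicity, and that zero is not an eigenvalue.

The grid has steps $h=\Delta x=1/N_x$ and $\Delta y=1/N_y$, with $\beta=\Delta x/\Delta y$ fixed. All statements are for sufficiently small $h$. The positive constants $c$ and $C$ may change from line to line. They depend on $\beta$ and the boundary conditions, but not on $h$ or the relaxation parameters.

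Let $\N$ be the set of nodes which are not on a Dirichlet edge. Vectors are extended by zero outside the set where they are defined. We use the five-point scheme, eliminate the ghost nodes by central differences as in \cite{Darian}, and multiply each equation by its trapezoidal weight $M_p\asymp h^2$. This scaling does not affect SOR. Writing $B[u]=u^*Bu$ for any matrix $B$, we obtain a real symmetric matrix $A$ with
\[
A[u]=\sum_{pq}a_{pq}|u_p-u_q|^2-\sum_p b_p|u_p|^2 .
\]
The first sum is over the links of the grid. The weight $a_{pq}$ is $1/\beta$ for horizontal links and $\beta$ for vertical links, and it is halved along $\partial\Omega$. The second sum is the trapezoidal rule for $\int_{\partial\Omega}\sigma|u|^2$.

\subsection{Grid estimates}
Let $D$ be the diagonal of $A$ and $M=\operatorname{diag}(M_p)$, so that $D\asymp I\asymp h^{-2}M$. Let $K$ be the diagonal matrix of the trapezoidal rule for $\int_\Omega+\int_{\partial\Omega}$. We define $H$ and $Z$ by
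\[
H[u]=\sum_{pq}a_{pq}|u_p-u_q|^2+M[u],\qquad Z=H-A .
\]
Then $Z$ is diagonal and $|Z|\leq CK$. The matrix $H$ has non-positive off-diagonal entries and positive row sums. Hence $H$ and its principal submatrices have inverses with non-negative entries.

Matrix inequalities refer to quadratic forms, vector inequalities are entrywise, and $\|u\|_B=B[u]^{1/2}$. For $U\subset\N$, the principal submatrix is $B_U$, and $\lambda_1(U)\leq\lambda_2(U)\leq\cdots$ are the eigenvalues of $A_U\psi=\lambda M_U\psi$. Eigenvectors are taken real and $M$-orthonormal. The \emph{index} of a real symmetric matrix is its number of negative eigenvalues. It equals the index of a non-singular principal block plus the index of the Schur complement of that block \cite{Haynsworth}.

The next two lemmas collect standard estimates, which are proved in Appendix \ref{app}.

\begin{lemma}\label{l:basic}
(a) $K\leq CH$ and $\frac12H-CM\leq A\leq CH$.

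(b) $\lambda_k(\N)\leq-c$ and $\lambda_{k+1}(\N)\geq c$.

(c) If no $\lambda_j(U)$ lies in $(-g,g)$, where $0<g\leq1$, then $\|H_U^{1/2}A_U^{-1}H_U^{1/2}\|\leq C/g$, and $A\geq cgH$ on the span of the eigenvectors with positive eigenvalues.

(d) $\|u\|_\infty^2\leq CL\|u\|_H^2$ and $\|H^{-1}Kf\|_\infty\leq C\|f\|_K$ for all $u$ and $f$.
\end{lemma}

For a function $0\leq\eta\leq1$ on the whole grid, put
\[
\cp(\eta)=\sum_{pq}a_{pq}(\eta_p-\eta_q)^2+\|\eta\|_K .
\]
This quantity is subadditive under taking maxima. For $p\in\Omega$ and $h\leq r\leq\frac12$, the cutoff
\[
\eta_{p,r}(q)=\min\Big\{1,\max\Big\{0,\frac{4\log|q-p|}{\log r}-3\Big\}\Big\}
\]
equals $1$ for $|q-p|\leq r$ and $0$ for $|q-p|\geq r^{3/4}$.

\begin{lemma}\label{l:cut}
We have $\cp(\eta_{p,r})\leq C/\log(1/r)$. If $Hw=Kf$ holds at every node where $w\neq0$, then
\[
\|w\|_H+\|w\|_\infty\leq C\|f\|_K,\qquad \|\eta w\|_H^2\leq C\cp(\eta)\|f\|_K^2 .
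\]
\end{lemma}

The lemma applies, with $\|f\|_K\leq C$, to every normalized eigenvector $\psi$ with an eigenvalue $\lambda=\lambda_j(U)<0$. Indeed, $\lambda\geq-C$ and $H\psi=(Z+\lambda M)\psi$ on $U$.

\subsection{Point SOR method}
The nodes are visited in the natural row-wise ordering, and the error is updated by
\[
u_p\leftarrow u_p-\omega_p\,(Au)_p/D_p .
\]
The parameters $\omega_p$ are real and are the same in every sweep. If some $\omega_p=0$, then $1$ is an eigenvalue of the iteration matrix, so we exclude this case.

Write $\omega=\operatorname{diag}(\omega_p)$ and $A=D-B-B^T$, with $B$ strictly lower triangular. A number $\alpha^2\neq0$ is an eigenvalue of the iteration matrix exactly when $(\alpha^2-1)\omega^{-1}D+D-\alpha^2B-B^T$ is singular. We apply Young's similarity transformation, with the factor $\alpha^{i+j}$ at the node $(i,j)$, and divide by $\alpha$. The result is
\begin{equation}\label{e:Q}
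Q=A+mD+sE,\qquad s=\frac{\alpha-\alpha^{-1}}2,\quad m=\frac{\alpha+\alpha^{-1}}2-1,\quad E=(2\omega^{-1}-I)D .
\end{equation}
We shall specify the parameters through the diagonal matrix $E$. The condition $\omega_p\in(0,2]$ means $E_p\geq0$, and $\omega_p<0$ means $E_p<-D_p$.

We always take $\Re\alpha\geq0$. Then $\Re(1+m)\geq0$ and $m(2+m)=s^2$, so
\[
|m|\leq\min\{|s|,|s|^2\}.
\]
For small $s$ we have $\alpha=s+\sqrt{1+s^2}$ and $m=s^2/2+O(s^4)$, and we write $Q=Q(s)$. Since $\Re s=\frac12(|\alpha|-|\alpha|^{-1})\cos\arg\alpha$, for $0<z\leq h$ we have
\begin{equation}\label{e:half}
|\alpha|\geq1-z/2\quad\Longrightarrow\quad\Re s\geq-z .
\end{equation}
If $Qu=0$ and $u\neq0$, then $Q[u]=0$ is a real quadratic equation for $\alpha$. The product of its roots gives
\begin{equation}\label{e:mod}
|\alpha|^2=\frac{D[u]-E[u]}{D[u]+E[u]}\qquad\text{if $\alpha$ is not real and $E[u]\geq0$.}
\end{equation}
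Finally, by Lemma \ref{l:basic}(a) we can fix a constant $R\geq1$ such that
\begin{equation}\label{e:R}
A+(\Re m)D\geq\tfrac12H\qquad\text{if $|s|=Rh$ and $|\arg s|\leq\pi/8$, or if $s\geq Rh$.}
\end{equation}

\begin{theorem}\label{t:count}
If the point SOR method has $\rho<1$, then exactly $k$ of its parameters are negative.
\end{theorem}
\begin{proof}
For real $\alpha\geq1$, the matrix $Q$ is real, symmetric and non-singular, so its index is constant. It equals $A$ at $\alpha=1$, and $Q/\alpha\to\omega^{-1}D$ as $\alpha\to\infty$.
\end{proof}

\subsection{Line SOR method}
Let each row have its own real parameter. Using the factor $\alpha^j$, we again obtain \eqref{e:Q}, with $D$ replaced by the block diagonal part of $A$. Its blocks are strictly diagonally dominant and hence positive definite. The index of $\omega^{-1}D$ is therefore either $0$ or at least $N_x-1>k$. By the preceding proof, \emph{the line SOR method has $\rho\geq1$ for every choice of real parameters}. From now on we consider only the point method.

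\section{Convergent relaxation parameters}
\label{sec:conv}

\begin{theorem}\label{t:general}
There are parameters, $k$ of them negative and all the others in $(0,2)$, for which $1-\rho\geq hL^{-C}$.
\end{theorem}

We first divide the nodes into $2k+1$ groups with definite Schur complements. Each group is then relaxed more slowly than the previous ones.

\subsection{A chain of subgrids}

\begin{lemma}\label{l:tune}
Fix a square $O\subset\Omega$. Suppose that $U'\subset\N\setminus O$ and $\lambda_j(U')\leq-\tau<0$. Then some $U\subset U'$ satisfies
\[
-\tau-C\sqrt h\leq\lambda_j(U)\leq-\tau ,
\]
where $C$ does not depend on $U'$ or $\tau$.
\end{lemma}
\begin{proof}
Note that $j\leq k$. Take a minimal $U\subset U'$ with $\lambda_j(U)\leq-\tau$, and let $\psi_1,\dots,\psi_j$ be its first eigenvectors. By Lemma \ref{l:cut}, their maximum norms and $H$-norms are bounded. Thus $U$ has at least $ch^{-2}$ nodes and meets at least $c/h$ columns.

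At least $c/h$ links join $U$ to the rest of the grid. Indeed, if every row through $O$ meets $U$, then each of these rows contains such a link. Otherwise some row misses $U$, and every column meeting $U$ contains one.

The bound on the $H$-norms now gives a node $q\in U$ with $\sum_{l\leq j}\psi_l(q)^2\leq Ch$. Setting the value at $q$ to zero changes each normalized vector in the span of the $\psi_l$ by at most $C\sqrt h$ in the $H$-norm. Minimality and the min-max principle give
$-\tau<\lambda_j(U\setminus\{q\})\leq\lambda_j(U)+C\sqrt h$.
\end{proof}

\begin{lemma}\label{l:chain}
There are sets $\emptyset=U_0\subset U_1\subset\dots\subset U_{2k+1}=\N$, none of which has an eigenvalue in $(-L^{-C},L^{-C})$, such that $A_{U_l}$ has index $\lfloor l/2\rfloor$ and $U_l\setminus U_{l-1}$ is a single node for even $l$.
\end{lemma}
\begin{proof}
Multiply the first $k$ eigenvectors of $\N$ by $1-\eta_{p,r}$, where $p$ is the centre of $\Omega$ and $r$ is small and fixed. Lemma \ref{l:cut} shows that $\lambda_k(\N\setminus O)\leq-c$ for a small fixed square $O$. Also $\lambda_{k+1}(\N\setminus O)\geq c$, because removing nodes cannot decrease an eigenvalue.

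We descend from $j=k$. Suppose that $U'\subset\N\setminus O$ has $\lambda_j(U')\leq-g$ and $\lambda_{j+1}(U')\geq g$, with $L^{-C}\leq g\leq1$. Put $\tau=g/L^2$. Lemma \ref{l:tune} gives $U\subset U'$ with $-2\tau\leq\lambda_j(U)\leq-\tau$ and $\lambda_{j+1}(U)\geq g$. Since $\tr M\leq1$, there is a node $p$ with $\psi_j(p)^2\geq1$. By Lemma \ref{l:basic}(c) and (d),
\[
\big((A-\tau M)_U^{-1}\big)_{pp}=\sum_l\frac{\psi_l(p)^2}{\lambda_l(U)-\tau}\leq-\frac1{3\tau}+\frac{CL}g<0 .
\]
Hence $(A-\tau M)_{U\setminus\{p\}}$ is non-singular with a negative Schur complement, so its index is $j-1$. This gives $\lambda_j(U\setminus\{p\})>\tau$. For $j>1$, interlacing gives $\lambda_{j-1}(U\setminus\{p\})\leq-\tau$. We set $U_{2j}=U$ and $U_{2j-1}=U\setminus\{p\}$, and continue with $U'=U_{2j-1}$ and with $\tau$ in place of $g$.
\end{proof}

\subsection{Choice of the parameters}
We take $E=hD+E'$ and define $E'$ successively on the sets $U_l$, so that
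\begin{equation}\label{e:ind}
\sum_{p\in U_l}h|E'_p|\leq L^C,\qquad
\big\|H_{U_l}^{1/2}Q_{U_l}(s)^{-1}H_{U_l}^{1/2}\big\|\leq L^C
\quad(|s|\leq Rh,\ \Re s\geq0).
\end{equation}
There is nothing to prove for $l=0$. In the inductive step, put $U=U_{l-1}$ and $S=U_l\setminus U$, restrict all matrices to $U_l$, and provisionally set $E'=0$ on $S$. The diagonal matrix $\mu=K+h|E'|$ has trace at most $L^C$. Hence $\mu\leq L^CH$ by Lemma \ref{l:basic}(d). Moreover,
\[
|Q(s)-H|\leq C\mu,\qquad |Q(s)-A|\leq C(|s|/h)\mu .
\]

For $\xi\in\mathbb C^S$, let $P\xi$ be the extension of $\xi$ with $HP\xi=0$ on $U$. The matrix $P$ has non-negative entries and row sums at most one. Define a diagonal matrix on $S$ by $\Gamma_q=\sum_p\mu_pP_{pq}$, and add $1$ to its single entry when $l$ is even. Jensen's inequality gives
\[
\|P\xi\|_\mu^2\leq\Gamma[\xi],\qquad \tr\Gamma\leq L^C .
\]
The corresponding extension for $Q(s)$ is $P_s=P-Q_U(s)^{-1}(Q(s)-H)P$, where the inverse is padded with zeros. By the inductive hypothesis,
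\[
\|P_s\xi\|_\mu\leq L^C\|P\xi\|_\mu,\qquad \|P_s\xi\|_H\leq L^C\|P\xi\|_H .
\]
The Schur complement $F(s)$ of $Q_U(s)$ satisfies $F(s)-F(0)=P_0^T(Q(s)-A)P_s$. Therefore there is a number $T$, with $L\leq T\leq L^C$, such that
\[
\big|F(s)[\xi]-F(0)[\xi]\big|\leq\tfrac12T(|s|/h)\,\Gamma[\xi].
\]

By Lemma \ref{l:chain}, $\pm F(0)$ is positive definite, with the plus sign for odd $l$ and the minus sign for even $l$. The matrices $F(0)^{-1}$ and $(P^THP)^{-1}$ are the $S$-blocks of $A^{-1}$ and $H^{-1}$. Hence Lemma \ref{l:basic}(c) gives $\pm F(0)\geq L^{-C}P^THP$.

We now set $E'=\pm T\Gamma/h$ on $S$, with the same sign. The Schur complement becomes $\tilde F(s)=F(s)\pm(s/h)T\Gamma$. For $a\geq0$ and $\Re w\geq0$ we have $|a+w|\geq(a+|w|)/2$. Therefore
\[
|\tilde F(s)[\xi]|\geq\tfrac12|F(0)[\xi]|\geq L^{-C}\|P\xi\|_H^2 .
\]
The formula $Q_{U_l}^{-1}=Q_U^{-1}+P_s\tilde F^{-1}P_s^T$ now gives \eqref{e:ind}.

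After the last step, $E'$ has exactly $k$ negative entries, each at most $-L/h$. The corresponding parameters are negative, and the others lie in $(0,2)$.

\subsection{Spectral radius}
For $|s|,|s'|\leq Rh$ we have $\|H^{-1/2}(Q(s)-Q(s'))H^{-1/2}\|\leq L^C|s-s'|/h$. By \eqref{e:ind}, there is a number $z=hL^{-C}$ such that $Q(s)$ is non-singular for $|s|\leq Rh$ and $\Re s\geq-z$. Suppose that $Qu=0$, $u\neq0$ and $|\alpha|\geq1-z/2$. By \eqref{e:half}, we must have $|s|>Rh$.

Write $E=E^+-E^-$, where $E^-$ is the negative part of $E'$, so that $E^+\geq hD$. At each of the $k$ nodes with $E^-_p\neq0$,
\[
\big(sE^-_p-(m+sh)D_p\big)u_p=(Au)_p,\qquad |(Au)_p|\leq C\|u\|_H .
\]
Using $|m|\leq|s|$, and then Lemma \ref{l:basic}(a) together with $Q[u]=0$, we obtain
\begin{align*}
E^-[u]\leq\frac{Ch}{L|s|^2}\|u\|_H^2
&\leq\frac{Ch}{L|s|^2}\Big(|s|^2D[u]+|s|\big(E^+[u]+E^-[u]\big)\Big)\\
&\leq\frac CL\big(E^+[u]+E^-[u]\big).
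\end{align*}
Thus $E[u]\geq\frac12E^+[u]\geq\frac h2D[u]$. If $\alpha$ is not real, \eqref{e:mod} contradicts $|\alpha|\geq1-z/2$. If $\alpha$ is real, then $s>Rh$, and \eqref{e:R} gives $Q[u]>0$, which is also a contradiction. Hence $\rho\leq1-z/2$, and Theorem \ref{t:general} is proved.

\section{Upper bound for the convergence rate}
\label{sec:bound}

\begin{theorem}\label{t:bound}
For every fixed integer $\kappa$ there is a constant $C_\kappa$ such that, for small $h$, every choice of real parameters with at most $\kappa$ of them outside $(0,2]$ satisfies
\[
1-\rho\leq C_\kappa\,h/L^{3/2}.
\]
\end{theorem}

In this section the constants may depend on $\kappa$. Suppose that
\begin{equation}\label{e:contra}
1-\rho\geq2z,\qquad z=\Lambda hL^{-3/2}\leq h .
\end{equation}
We derive a contradiction when $\Lambda$ is a large constant. The constants $c$ and $C$ will not depend on $\Lambda$.

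Let $X$ be the set of nodes with $\omega_p\notin(0,2]$. It is non-empty by Theorem \ref{t:count}. Let $U=\N\setminus X$, and let $E^+\geq0$ be $E$ with its entries on $X$ replaced by zero. We work in the sector
\[
\mathcal S=\{s:\ |s|\leq Rh,\ |\arg s|\leq\pi/8\}.
\]
By \emph{the ray} we mean its upper side, including $0$, and by \emph{the arc} we mean its curved side. The diagonal matrix $V=mD+sE^+$ satisfies $\Re V\geq0$ in $\mathcal S$. On the ray it also satisfies $\Im V\geq c|V|$ and $|V|\geq c|s|^2D$.

We shall see that $\det Q_U$ has a zero in $\mathcal S$, and that the nodes of $X$ are coupled too weakly to the others to remove it.

\subsection{The nodes with parameters in $(0,2]$}
The first lemma says that, outside a few small discs, $E^+$ cannot be very large.

\begin{lemma}\label{l:local}
For every fixed small $r$ there is a cutoff $\eta$, equal to $1$ on $X$, such that $\cp(\eta)\leq C/\log(1/r)$ and
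\[
zE^+[u]\leq C_r\|u\|_H^2\qquad\text{whenever $u=0$ on $\{\eta=1\}$.}
\]
\end{lemma}
\begin{proof}
By \eqref{e:contra}, $Q(s)$ is non-singular for $-z\leq s\leq0$. Hence $Q(-z)$ has index $k$. Choose a smooth partition of unity $\sum\theta_j^2=1$ on $\Omega$, independent of $h$, whose supports have diameter at most $r/3$. Call a support \emph{bad} if it carries a vector $u$ with $Q(-z)[u]<0$.

Vectors with separated supports are orthogonal for $Q(-z)$. A maximal family of bad supports at mutual distance at least $r/3$ therefore has at most $k$ members. Choose a node in each member. Every bad support lies within distance $r$ of one of these nodes. Let $\eta$ be the maximum of $\eta_{p,r}$ over these nodes and the nodes of $X$.

If $u=0$ on $\{\eta=1\}$, then $u$ vanishes on $X$ and $Q(-z)[\theta_ju]\geq0$ for every $j$. Since $A+m(-z)D\leq CH$,
\[
zE^+[u]=\sum_jzE^+[\theta_ju]\leq C\sum_j\|\theta_ju\|_H^2\leq C_r\|u\|_H^2. \qedhere
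\]
\end{proof}

\begin{lemma}\label{l:res}
Let $v=0$ on $X$ and $Q(s)v=Kf$ on $U$. Then
\[
\|v\|_H\leq C\|f\|_K\ \text{ on the arc},\qquad
\|v\|_H\leq C(h/z)^{2/3}\|f\|_K\ \text{ on the ray}.
\]
In particular, $Q_U(s)$ is non-singular on the boundary of $\mathcal S$.
\end{lemma}
\begin{proof}
We have $A[v]+V[v]=v^*Kf$. On the arc, the real part and \eqref{e:R} give the claim. On the ray, the real and imaginary parts give
\begin{equation}\label{e:reim}
\|v\|_H\leq C(\|v\|_M+\|f\|_K),\qquad |V|[v]\leq C\|f\|_K\|v\|_H .
\end{equation}
We estimate $\|v\|_M$ in two ways. First, for $s\neq0$ we have $\|v\|_M^2\leq C(h/|s|)^2|V|[v]$.

Second, let $w=A^{-1}Mv$. Then $\|w\|_H\leq C\|v\|_M$ and $Hw=Mv+Zw$. With $\eta$ from Lemma \ref{l:local}, Lemma \ref{l:cut} gives $\|\eta w\|_H^2\leq C\|v\|_M^2/\log(1/r)$. The vector $w'=(1-\eta)w$ vanishes on $X$, and
\[
|V|[w']\leq|s|^2D[w']+|s|E^+[w']\leq C_r(|s|/z)\|v\|_M^2 .
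\]
The identity $\|v\|_M^2=(\eta w)^*Av+(w')^*(Kf-Vv)$ and the Cauchy--Schwarz inequality now give
\[
\|v\|_M\leq\frac{C\|v\|_H}{\sqrt{\log(1/r)}}+C\|f\|_K+C_r\Big(\frac{|s|}z\,|V|[v]\Big)^{1/2}.
\]
We fix $r$ so small that the first term can be absorbed in \eqref{e:reim}. The two estimates together yield
\[
\|v\|_H^2\leq C\|f\|_K^2+C\min\Big\{\frac{|s|}z,\frac{h^2}{|s|^2}\Big\}\|f\|_K\|v\|_H .
\]
The minimum is at most $(h/z)^{2/3}$, which proves the bound. Non-singularity on the lower side of $\mathcal S$ follows by conjugation.
\end{proof}

\subsection{The remaining nodes}
For $s\in\mathcal S$ and $\xi\in\mathbb C^X$, let $\chi_\xi$ be the extension of $\xi$ with $(H+V)\chi_\xi=0$ on $U$. It exists because $H+\Re V$ is positive definite.

\begin{lemma}\label{l:weak}
$\|\chi_\xi\|_K^2+\|\chi_{\bar\xi}\|_K^2\leq CL^{-1}\|\chi_\xi\|_H^2$.
\end{lemma}
\begin{proof}
Let $\chi^0$ be the extension of $|\xi|$ with $H\chi^0=0$ on $U$. Kato's inequality \eqref{e:kato} gives $H|\chi_\xi|\leq0$ on $U$. Hence $|\chi_\xi|\leq\chi^0$, and likewise $|\chi_{\bar\xi}|\leq\chi^0$. Since $\chi^0$ has the least $H$-norm among the extensions of $|\xi|$, we also have $\|\chi^0\|_H\leq\|\,|\chi_\xi|\,\|_H\leq\|\chi_\xi\|_H$.

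Put $w=H^{-1}K\chi^0$ and $\eta=\max_{p\in X}\eta_{p,h}$. The vector $H\chi^0$ is supported on $X$, where $\eta=1$. By Lemma \ref{l:cut},
\[
\|\chi^0\|_K^2=w^TH\chi^0=(\eta w)^TH\chi^0\leq CL^{-1/2}\|\chi^0\|_K\|\chi^0\|_H. \qedhere
\]
\end{proof}

Let $F(s)$ be the Schur complement of $Q_U(s)$ in $Q(s)$. Put $\theta=\arg s$, with $\theta=\pi/8$ at $s=0$. We claim that, on the ray and on the part $\theta>0$ of the arc,
\begin{equation}\label{e:lower}
\Im\big(e^{-\ii\theta}F(s)[\xi]\big)<0\qquad(\xi\neq0).
\end{equation}
Let $v$ vanish on $X$ and solve $Qv=Z\chi_\xi$ on $U$. Then $u=\chi_\xi+v$ satisfies $Qu=0$ on $U$. The matrix $Q+Z=H+mD+sE$ is complex symmetric, and it maps $\chi_\xi$ and $\chi_{\bar\xi}$ to vectors supported on $X$. Therefore
\begin{equation}\label{e:F}
F[\xi]=Q[u]=\chi_{\bar\xi}^TQu=(H+mD+sE)[\chi_\xi]-\chi_{\bar\xi}^TZ(\chi_\xi+v).
\end{equation}
The term $sE$ does not contribute to \eqref{e:lower}, since $e^{-\ii\theta}s$ is real. The function $m/s$ is real on the real axis and has derivative of modulus at most one near $0$. Hence $|\Im(e^{-\ii\theta}m)|\leq|s|^2\sin\theta$. We also have $|s|^2D\leq CM$.

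On the arc, Lemmas \ref{l:res} and \ref{l:weak} give $A[u]\geq\frac12\|\chi_\xi\|_H^2$ and $M[u]\leq CL^{-1}\|\chi_\xi\|_H^2$. Thus
\[
\Im(e^{-\ii\theta}Q[u])\leq-\sin\theta\,(A[u]-CM[u])<0 .
\]
On the ray, the same lemmas bound the last term of \eqref{e:F} by $C(h/z)^{2/3}L^{-1}\|\chi_\xi\|_H^2$. Since $(h/z)^{2/3}=\Lambda^{-2/3}L$,
\[
\Im(e^{-\ii\theta}F[\xi])\leq\Big(-\sin\frac\pi8+\frac CL+\frac C{\Lambda^{2/3}}\Big)\|\chi_\xi\|_H^2<0
\]
for large $\Lambda$. This proves \eqref{e:lower}.

\subsection{Number of roots in the sector}
At $s=0$, \eqref{e:lower} says that $F(0)$ is positive definite. Hence $Q_U(0)=A_U$ has index $k\geq1$. Since $Q_U(Rh)$ is positive definite, $\det Q_U$ has a zero in $(0,Rh)$. On the other hand, $\det Q$ has no zero in $\mathcal S$, because $|\alpha|\geq1$ there. The function $\det F=\det Q/\det Q_U$ therefore has a negative winding number along the boundary of $\mathcal S$.

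Now follow the upper half of this boundary from $Rh$ to $0$. By \eqref{e:lower} and continuity, the eigenvalues of $e^{-\ii\theta}F$ stay in the closed lower half-plane, and they are non-zero. We take their arguments in $[-\pi,0]$. The sum of these arguments plus $|X|\theta$ is a continuous branch of $\arg\det F$. It is at most $0$ at $s=Rh$, and it equals $0$ at $s=0$. Its increment is thus non-negative, and the lower half gives the same increment by conjugation. This contradiction proves Theorem \ref{t:bound}.

\section{Optimal order of the convergence rate}
\label{sec:opt}
We say that the \emph{partition condition} holds if there are $k$ smooth functions $\varphi_j$ on $\Omega$ with pairwise disjoint supports, which vanish on the Dirichlet edges and satisfy $\mathcal A(\varphi_j)<0$.

The condition holds if an eigenfunction $\varphi$ with a negative eigenvalue has $k$ nodal domains. To see this, restrict $\max\{|\varphi|-t,0\}$, for small $t>0$, to each nodal domain and smooth the result. This covers $k=1$ and $k=2$. It also covers every $k$ when only one edge, say a vertical one, has $\sigma>0$. In that case the one-dimensional problem in $x$ has at most one negative eigenvalue, and the problem in $y$ has none. The eigenfunctions with negative eigenvalues are then the products $X_1(x)Y_n(y)$, $1\leq n\leq k$, of the one-dimensional eigenfunctions. The last of them has $k$ nodal domains.

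\begin{theorem}\label{t:sharp}
Under the partition condition there are parameters, $k$ of them negative and all the others in $(0,2)$, for which $1-\rho\geq ch/L^{3/2}$. Consequently, for every fixed $\kappa\geq k$,
\[
\sup(1-\rho)\asymp\frac{h}{\log^{3/2}(1/h)},
\]
where the supremum is over all real parameters with at most $\kappa$ of them outside $(0,2]$.
\end{theorem}

The second statement follows from the first and Theorem \ref{t:bound}.

\subsection{Almost neutral modes}
Put $\eps=1/L$. After multiplying by a fixed function $1-\eta_{p,r}$ and smoothing, we may assume that all $\varphi_j$ vanish on a small square $O$. The set of nodes where $\varphi_j\neq0$ has first eigenvalue at most $-c$. Let $c_1\leq1$ be a small constant, to be fixed below. Lemma \ref{l:tune} gives a subset $U_j$ of this set with
\[
\lambda_1(U_j)=-\nu_j,\qquad c_1\eps\leq\nu_j\leq2c_1\eps .
\]
Since $A[\,|u|\,]\leq A[u]$, we may take the corresponding normalized eigenvector $\psi_j$ non-negative. Let $p_j$ be a maximum point of $\psi_j$, so that $1\leq\psi_j(p_j)\leq C$. Let $X=\{p_1,\dots,p_k\}$, and write $|u_X|^2=\sum_j|u_{p_j}|^2$.

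We have
\[
A\psi_j=-\nu_jM\psi_j-\phi_j ,
\]
where $\phi_j\geq0$ is supported on the nodes outside $U_j$ which are adjacent to $U_j$. Let $\Phi=\operatorname{diag}(\sum_j\phi_j)$. The sets $U_j$ are separated, so $\Phi\psi_j=0$ for all $j$. Moreover,
\begin{equation}\label{e:Phi}
\tr\Phi\leq C,\qquad \Phi\leq CH,\qquad |\psi_j^TAu|\leq2\eps\|u\|_M+C\Phi[u]^{1/2}.
\end{equation}
To prove this, write $\phi_j=Kf_j-H\psi_j$ with $\|f_j\|_K\leq C$. The first bound follows because $H$ has positive column sums. Next, $H^{-1}\phi_j\leq H^{-1}Kf_j\leq C$. Thus the non-negative matrix $H^{-1}\Phi$ has bounded row sums, which gives the second bound. The third follows from the first and the Cauchy--Schwarz inequality.

Write $\Psi t=\sum t_j\psi_j$, so that $A[\Psi t]=-\sum\nu_j|t_j|^2$. Let $W$ be the span of the eigenvectors of $\N$ with positive eigenvalues. It has codimension $k$, and $A\geq cH$ on it. Every vector therefore has a unique decomposition $u=\Psi t+w$ with $w\in W$, and we define
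\[
\|u\|_*^2=\eps|t|^2+\|w\|_H^2 .
\]

\begin{lemma}\label{l:coer}
If $c_1$ is small enough, then for all $u$
\begin{align}
\eps\|u\|_\infty^2+\Phi[u]&\leq C\|u\|_*^2,\label{e:up}\\
c\|u\|_*^2&\leq A[u]+CL\Phi[u]+C\eps|u_X|^2.\label{e:coer}
\end{align}
\end{lemma}
\begin{proof}
Since $\Phi[u]=\Phi[w]$, \eqref{e:up} follows from Lemma \ref{l:basic}(d) and \eqref{e:Phi}. Expanding $A[\Psi t+w]$ and applying \eqref{e:Phi} to the cross term gives, for small $h$,
\[
A[u]\geq c\|w\|_H^2-4c_1\eps|t|^2-(C/c_1)L\Phi[u].
\]
Also $|t_j|\leq|u_{p_j}|+\|w\|_\infty$, so $\eps|t|^2\leq2\eps|u_X|^2+C\|w\|_H^2$. In these two inequalities $c$ and $C$ are independent of $c_1$. Fixing $c_1$ small gives \eqref{e:coer}.
\end{proof}

\subsection{Choice of the parameters}
Let $I_X$ be the diagonal indicator matrix of $X$, and let $\Pi$ be that of the neighbours of $X$. We take
\begin{equation}\label{e:choice}
E=dD+\zeta^{-1}\Phi+\Pi-\gamma I_X,\qquad
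d=h\sqrt\eps,\quad \gamma=\frac{\Lambda\eps}d,\quad \zeta=\frac{\eps d}{\Lambda^2}.
\end{equation}
Thus the background parameter is $2/(1+h/\sqrt L)$. It is lowered around the sets $U_j$ and next to $X$. The parameters on $X$ are negative and of size $h\sqrt L$.

Below we first choose a small constant $\delta$, then a large constant $\Lambda\geq1/\delta$, and finally take $h$ small. The constants $c$ and $C$ do not depend on $\delta$ or $\Lambda$. Put
\[
z=\delta\zeta=\delta\Lambda^{-2}hL^{-3/2}.
\]
Suppose that $Qu=0$, $u\neq0$ and $|\alpha|\geq1-z/2$, so that $\Re s\geq-z$. To prove Theorem \ref{t:sharp}, it suffices to reach a contradiction in each of three cases. In the first two we use the bound
\begin{equation}\label{e:small}
\tr\big|(m+sd)D+s\Pi\big|\leq C\delta\eps\qquad(|s|\leq\delta d).
\end{equation}

\subsubsection*{Case I: $|s|\leq\delta d/\Lambda$}
Write $u=\Psi t+v$ with $\Psi^TAv=0$. Put $\hat u=v-\Psi t$ and $n^2=\|v\|_*^2+\eps|t|^2$. If $v=\Psi t'+w$ with $w\in W$, then orthogonality gives
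\[
A[v]=A[w]+\sum\nu_j|t'_j|^2\geq c\|v\|_*^2 .
\]
Hence $\hat u^*Au=A[v]+\sum\nu_j|t_j|^2\geq cn^2$. Next,
\[
\Re(s\zeta^{-1}\hat u^*\Phi u)\geq-\delta\Phi[v]\geq-C\delta n^2 .
\]
By \eqref{e:small} and $|s|\gamma\leq\delta\eps$, the remaining terms of $\hat u^*Qu$ have modulus at most $C\delta\eps\|u\|_\infty\|\hat u\|_\infty\leq C\delta n^2$. Thus $0=\Re(\hat u^*Qu)\geq(c-C\delta)n^2$, which is impossible for small $\delta$.

\subsubsection*{Case II: $\delta d/\Lambda\leq|s|\leq\delta d$}
Now write $u=\Psi t+v$ with $v=0$ on $X$, and define $\hat u$ and $n$ as before. Put $Y=\zeta^{-1}\Phi[v]+\gamma|u_X|^2$. Since $\hat u=-u$ on $X$, \eqref{e:up} and \eqref{e:small} give
\begin{equation}\label{e:II}
0=\hat u^*Qu=A[v]+\sum\nu_j|t_j|^2+sY+\ii J+O(\delta n^2),
\end{equation}
where $J=2\Im(v^*A\Psi t)$. By \eqref{e:Phi} and \eqref{e:up}, $|J|\leq C(n^2+L\Phi[v])$. In the present range of $s$,
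\[
L\Phi[v]\leq\frac{|s|Y}{\delta\Lambda},\qquad \Re s\geq-\frac{|s|}{\delta\Lambda}.
\]
For small $\delta$, the real part of \eqref{e:II} and \eqref{e:coer} give $n^2+|\Re s|Y\leq C|s|Y/(\delta\Lambda)$. The imaginary part then gives $|\Im s|Y\leq C|s|Y/(\delta\Lambda)$. For large $\Lambda$, these inequalities force $Y=0$ and $n=0$, so that $u=0$.

\subsubsection*{Case III: $|s|\geq\delta d$}
Put $E^+=E+\gamma I_X$. We first show that
\begin{equation}\label{e:dom}
\gamma|u_X|^2\leq\tfrac12E^+[u].
\end{equation}
If $|s|\geq h^{1/3}$, the diagonal entry of $Q$ at $p_j$ has modulus at least $\gamma|s|/2$. The equations at $X$ then give $\gamma|u_X|^2\leq C\Pi[u]/(\gamma|s|^2)$. This implies \eqref{e:dom}, because $\gamma h^{2/3}\to\infty$.

If $|s|\leq h^{1/3}$, we use the test vector $g=\eta_{p_j,h}\psi_j$. It satisfies $\Phi g=0$ and, by Lemma \ref{l:cut}, $\|g\|_H^2\leq C\eps$. Its support has $O(h^{-1/2})$ nodes, so $D[g]\leq Ch^{-1/2}$. Writing $u=\Psi t+w$ with $w\in W$, we find from \eqref{e:Phi} that
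\[
|g^TAu|\leq C\eps|t|+C\sqrt\eps\,\|w\|_H\leq C\sqrt\eps\,\|u\|_* .
\]
The equation $g^TQu=0$ reads
\[
s\gamma\,\psi_j(p_j)u_{p_j}=g^TAu+(m+sd)\,g^TDu+s\,g^T\Pi u .
\]
Since $|m+sd|\leq2h^{1/3}|s|$ and $\eps/\gamma=d/\Lambda$, we obtain
\begin{equation}\label{e:III}
\gamma|u_X|^2\leq\frac{Cd}{\Lambda|s|^2}\|u\|_*^2+\frac C\gamma\big(h^{1/6}D[u]+\Pi[u]\big).
\end{equation}
The last term is $o(1)E^+[u]$ as $h\to0$. Furthermore, \eqref{e:coer} and $Q[u]=0$, together with $L\leq|s|/\zeta$ and $\eps\leq|s|\gamma$, give
\[
\|u\|_*^2\leq C|s|^2D[u]+C|s|\big(E^+[u]+\gamma|u_X|^2\big).
\]
The first term on the right of \eqref{e:III} is therefore at most $C(\delta\Lambda)^{-1}(E^+[u]+\gamma|u_X|^2)$. For large $\Lambda$, \eqref{e:dom} follows.

By \eqref{e:dom}, $E[u]\geq\frac12E^+[u]\geq\frac d2D[u]$. If $\alpha$ is not real, \eqref{e:mod} gives $|\alpha|^2\leq(2-d)/(2+d)$, which contradicts $|\alpha|\geq1-z/2$. If $\alpha$ is real, then $s\geq\delta d$ and $m\geq0$. Since $E[u]\geq\frac14E^+[u]+\frac12\gamma|u_X|^2$,
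\[
0=Q[u]\geq A[u]+\tfrac14\delta\Lambda\big(L\Phi[u]+\eps|u_X|^2\big).
\]
For large $\Lambda$ this contradicts \eqref{e:coer}. The proof of Theorem \ref{t:sharp} is complete.

\section{Conclusions}
\label{sec:concl}
We studied the SOR method for the five-point Poisson equation on the unit square, in the case where Robin conditions make the problem indefinite but leave it non-singular. Real point-dependent parameters restore the convergence of the point method, at Young's rate up to a logarithmic factor. Table \ref{t:summary} collects the results.

\begin{table}[h]
\small
\centering
\caption{Results for $k\geq1$ negative eigenvalues, no zero eigenvalue and small $h$, with $L=\log(1/h)$.}
\label{t:summary}
\begin{tabular}{|l|l|l|}\hline
Method & Real parameters & Result\\\hline
Line SOR & arbitrary & $\rho\geq1$\\\hline
Point SOR & number of negative ones $\neq k$ & $\rho\geq1$\\\hline
Point SOR & those of Section \ref{sec:conv} & $1-\rho\geq h/L^{C}$\\\hline
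Point SOR & at most $\kappa$ outside $(0,2]$ & $1-\rho\leq C_\kappa h/L^{3/2}$\\\hline
Point SOR & \eqref{e:choice}, under the partition condition & $1-\rho\asymp h/L^{3/2}$\\\hline
\end{tabular}
\end{table}

These results concern the spectral radius as $h\to0$. We have not optimized the constants or tested the parameters numerically. Two questions remain open. The first is the exact power of the logarithm when the partition condition fails. The second is whether an unbounded number of parameters larger than $2$ can remove the logarithm.

\appendix
\section{Proofs of the grid estimates}
\label{app}

\subsection*{Proof of Lemma \ref{l:basic}}
Summing the one-dimensional trace inequality over rows and columns gives $K\leq tH+C_tM$ for every $t>0$. Together with $|Z|\leq CK$, this proves (a).

The form $A[u]$ is the piecewise linear finite element energy with a lumped boundary term, and $M$ is the lumped mass matrix. By the usual min-max argument, each $\lambda_j(\N)$ converges to the $j$th eigenvalue of the continuous problem. This proves (b). Part (c) follows by expanding in eigenvectors, since $H\asymp A+CM$ by (a).

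For (d), let $g_p$ be the column of $H^{-1}$ at the node $p$. By the Cauchy--Schwarz inequality, it suffices to show that $g_p(p)\leq CL$ and $\|g_p\|_K\leq C$. Imposing Dirichlet conditions decreases the non-negative entries of $H^{-1}$, so we may assume that there are no Dirichlet edges. The $M$-normalized eigenvectors of $H$ are then uniformly bounded multiples of $\cos(i\pi x)\cos(j\pi y)$, with $0\leq i\leq N_x$ and $0\leq j\leq N_y$. Their eigenvalues are comparable to $1+i^2+j^2$. Hence
\[
g_p(p)\leq\sum_{i,j}\frac C{1+i^2+j^2}\leq CL,\qquad
\|g_p\|_M^2\leq\sum_{i,j}\frac C{(1+i^2+j^2)^2}\leq C .
\]
By Parseval's identity along an edge, the contribution of that edge to $\|g_p\|_K^2$ is at most $C\sum_i\big(\sum_j(1+i^2+j^2)^{-1}\big)^2\leq C$.

\subsection*{Proof of Lemma \ref{l:cut}}
Across a link at distance $t$ from $p$, the function $\eta_{p,r}$ changes by at most $Ch/((t+r)\log(1/r))$. Also $\|\eta_{p,r}\|_K^2\leq Cr^{3/4}$. Summing over the links gives the bound on $\cp(\eta_{p,r})$.

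Since the off-diagonal entries of $H$ are non-positive, Kato's inequality holds:
\begin{equation}\label{e:kato}
(H|w|)_q\leq\frac{\Re\big(\bar w_q(Hw)_q\big)}{|w_q|}\quad(w_q\neq0),\qquad (H|w|)_q\leq0\quad(w_q=0).
\end{equation}
Thus $|w|\leq H^{-1}K|f|$, and Lemma \ref{l:basic}(d) bounds $\|w\|_\infty$. The bound on $\|w\|_H$ follows from $H[w]=w^*Kf$. Finally,
\begin{align*}
\|\eta w\|_H^2&=\Re\big((\eta^2w)^*Hw\big)+\sum_{pq}a_{pq}\Re(\bar w_pw_q)(\eta_p-\eta_q)^2\\
&\leq\|w\|_\infty\|\eta\|_K\|f\|_K+\|w\|_\infty^2\sum_{pq}a_{pq}(\eta_p-\eta_q)^2\leq C\cp(\eta)\|f\|_K^2 .
\end{align*}

\end{document}
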